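# Sharp Learning Rates and Global Saddle Avoidance for Stable Opponent Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning systems consist of agents that descend different, coupled losses. For such *differentiable games*, Letcher et al. (2019) proved that LookAhead and Stable Opponent Shaping (SOS) converge locally to stable fixed points and locally avoid strict saddles. Their learning rate must lie below an unspecified threshold that depends on the fixed point, and convergence requires an invertible Hessian. We determine the convergence threshold. If the Hessian has norm $\ell$ and condition number $\kappa\to\infty$, the worst-case threshold is $(\sqrt2+o(1))/(\ell\sqrt\kappa)$ and the best worst-case contraction factor is $1-(\frac14+o(1))\kappa^{-3}$. We also replace invertibility by an error bound that allows continua of equilibria. We then remove the dependence on the fixed point. For generic hyperparameters, a non-increasing schedule $\alpha_k$ gives local convergence to all such equilibria and *global* avoidance of all strict saddles, in every game, if and only if $\alpha_k\to0$ and $\sum_{j<k}\alpha_j^2/\log k\to\infty$. With constant rates, however small, both algorithms can converge to strict saddles almost surely.

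## 1 Introduction

**Problem Setting.** Adversarial training and multi-agent reinforcement learning involve several learners whose losses depend on each other's parameters. Simultaneous gradient descent can spiral away from equilibria in this setting, which has motivated methods that anticipate the opponents' updates. LookAhead (Zhang & Lesser, 2010) responds to the predicted update, and LOLA (Foerster et al., 2018) also tries to influence it. SOS (Letcher et al., 2019) interpolates between the two.

The main theorem of Letcher et al. (2019) says that LookAhead and SOS are attracted to stable fixed points and avoid strict saddles. It treats one fixed point at a time, for nearby initialisations and a sufficiently small learning rate. We ask how small that rate must be, and whether one choice of rates can serve all fixed points at once.

**Related Work.** Explicit learning rates are known for neighbouring algorithms. On monotone linear problems, extragradient contracts by $1-\Omega(\kappa^{-2})$ with a rate of order $1/\ell$ (Tseng, 1995; Azizian et al., 2020). Competitive gradient descent (Schäfer & Anandkumar, 2019) solves a linear system at each step, and Ma et al. (2021) give a threshold of order at least $1/\ell$ for its $n$-player version. LookAhead is the first-order truncation of that method, as pointed out by Willi et al. (2022), who also show that SOS diverges in a bilinear game at rates above $1/\ell$. We know of no earlier sharp threshold for LookAhead or SOS in general games.

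Continua of equilibria were treated for GANs by Nagarajan & Kolter (2017). Hsieh et al. (2020) show that slowly decaying extrapolation steps help stochastic extragradient to overcome rotation.

Saddle avoidance is best understood for single losses (Lee et al., 2019; Panageas & Piliouras, 2017; Panageas et al., 2019). The closest work is by Muşat & Boumal (2025; 2026), who handle generic large steps, piecewise smooth updates, vanishing steps and non-isolated saddles. Our positive avoidance result follows their strategy. Games add a difficulty, since extrapolation can stabilise points that repel gradient dynamics (Daskalakis & Panageas, 2018). Letcher et al. (2019) suggest that their avoidance result extends to global initialisations for LookAhead when the Hessian is bounded, and leave SOS open because its update is discontinuous. Global *convergence* is impossible in general (Letcher, 2021).

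**Contribution.** We first give explicit learning rates for LookAhead and SOS, together with games showing that the leading constants are optimal. Unlike for the methods above, no rate depending only on $\ell$ is safe, and the worst-case iteration count is of order $\kappa^3$. Our convergence results allow singular Hessians.

We then characterise the non-increasing schedules under which both guarantees hold simultaneously in every game, with saddle avoidance now global. No bound on the derivatives or on the initial rate is required. Among power laws $k^{-\gamma}$, exactly those with $0<\gamma<1/2$ qualify.

Finally, two games with bounded Hessian show why the global statement takes this form. In one, every small constant rate leads to a strict saddle almost surely. In the other, SOS maps an open set onto strict saddles at *every* learning rate, so exceptional values of its alignment hyperparameter must be excluded.

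## 2 Background

### 2.1 Differentiable games

We use the framework of Balduzzi et al. (2018), with the smoothness assumed in the theorems of Letcher et al. (2019).

**Definition 1.** A *game* consists of $n$ players with parameters $\theta=(\theta^1,\dots,\theta^n)\in\mathbb R^d$ and $C^3$ losses $L^i:\mathbb R^d\to\mathbb R$.

Write $\xi=(\nabla_1L^1,\dots,\nabla_nL^n)$ for the simultaneous gradient. Its Jacobian $H$ is the *Hessian* of the game. We split $H=H_d+H_o$ into diagonal and off-diagonal blocks, noting that $H_d$ is symmetric. We write $H\succeq0$ if $S=(H+H^\top)/2$ is positive semi-definite. A matrix is *positive stable* if all its eigenvalues have positive real part. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

### 2.2 Stable fixed points

**Definition 2.** A zero $\bar\theta$ of $\xi$ is a *fixed point*. It is a *stable fixed point* (SFP) if $H(\bar\theta)\succeq0$, and a *strict saddle* if some eigenvalue of $H(\bar\theta)$ has negative real part. Let $\Sigma$ be the closed set of SFPs. An SFP $\bar\theta$ is *regular* if, for some $M>0$,
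$$\operatorname{dist}(\theta,\Sigma)\le M\|\xi(\theta)\|\quad\text{for all }\theta\text{ near }\bar\theta .$$

Every SFP with invertible Hessian is regular. So is every SFP of a quadratic game, and every point on a smooth manifold of SFPs whose tangent spaces equal $\ker H$.

An algorithm *converges locally* at $\bar\theta$ if, for every neighbourhood $V$ of $\bar\theta$, trajectories starting close enough to $\bar\theta$ stay in $V$ and converge to a point of $\Sigma$. It *avoids strict saddles globally* if the set of all $\theta_0\in\mathbb R^d$ from which it converges to some strict saddle is Lebesgue null.

### 2.3 LookAhead and stable opponent shaping

Let $\xi_0=(I-\alpha H_o)\xi$, and define the shaping term by $\chi_i=\sum_{j\ne i}H_{ji}^\top\nabla_jL^i$. Both algorithms use the update
$$F_\alpha(\theta)=\theta-\alpha\xi_0+\alpha^2p\,\chi .\tag{1}$$
LookAhead takes $p=0$. SOS has hyperparameters $a,b\in(0,1)$ and takes $p=\min\{p_1,p_2\}$, where
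$$p_1=\begin{cases}\min\Big\{1,\dfrac{a\|\xi_0\|^2}{\alpha\langle\chi,\xi_0\rangle}\Big\}&\text{if }\langle\chi,\xi_0\rangle>0,\\ 1&\text{otherwise,}\end{cases}\qquad p_2=\begin{cases}\|\xi\|^2&\text{if }\|\xi\|<b,\\1&\text{otherwise.}\end{cases}$$
In either case,
$$0\le p\le\min\{1,\|\xi\|^2/b^2\}.\tag{2}$$
Both updates therefore have derivative $I-\alpha(I-\alpha H_o)H$ at a fixed point.

**Example 1 (Trap).** Three players control $x,y,z\in\mathbb R$. With $\phi(t)=t/(1+t)$ and $\Psi=\phi(z^2)\phi(x^2+y^2)$, their losses are
$$L^1=xy-\Psi,\qquad L^2=-xy-\Psi,\qquad L^3=\Psi .$$
The fixed points are $(0,0,z)$, with Hessian eigenvalues $0$ and $-2\phi(z^2)\pm i$. All but the origin are strict saddles. The third player shrinks $|z|$ until the instability is too weak to overcome the damping supplied by looking ahead, and learning then stops at a saddle. Proposition 7 shows that this happens at every small constant rate.

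## 3 Method

### 3.1 Slow schedules

Example 1 suggests letting the rate tend to zero. However, the damping of a pure rotation is only of order $\alpha^2$ per step, whereas nonlinear terms act at order $\alpha$. The rate must therefore decay slowly enough for the accumulated damping to stay ahead.

**Definition 3.** A *schedule* is a positive non-increasing sequence $(\alpha_k)_{k\ge0}$. Writing $Q_k=\sum_{j<k}\alpha_j^2$, we call it *slow* if
$$\alpha_k\to0\qquad\text{and}\qquad Q_k/\log k\to\infty .$$

Slowness is invariant under rescaling and implies $\sum_k\alpha_k=\infty$.

### 3.2 Annealed SOS

We leave the update (1) unchanged and vary only the rate.

> **Algorithm 1: Annealed SOS**
> 1. Fix a slow schedule $(\beta_k)$, for instance $\beta_k=(k+1)^{-1/4}$, and any $b\in(0,1)$.
> 2. Draw a scale $c>0$, a value $a\in(0,1)$ and an initial point $\theta_0$ from any joint density.
> 3. For $k=0,1,\dots$, set $\alpha_k=c\beta_k$ and $\theta_{k+1}=F_{\alpha_k}(\theta_k)$.

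## 4 Theoretical Results

Statements about SOS hold for all $a,b\in(0,1)$ unless we say otherwise. Proofs are in Appendices A–D.

### 4.1 Local convergence to stable fixed points

Let $H\succeq0$ be non-zero with symmetric diagonal blocks. Let $\ell$ and $\sigma$ be its largest and smallest *non-zero* singular values, and put $\kappa=\ell/\sigma$. Define
$$G_\alpha=H(I-\alpha H_o)\big|_{\operatorname{range}H},\qquad \rho(\alpha)=\text{spectral radius of }I-\alpha G_\alpha .$$
If $H$ is invertible, $G_\alpha$ is similar to $(I-\alpha H_o)H$, so $\rho(\alpha)$ is the spectral radius of the linearised update. Theorem 2 of Letcher et al. (2019) states that $G_\alpha$ is then positive stable for small enough $\alpha$.

**Theorem 1.** Let $\alpha>0$ and $h=\alpha\ell$.

1. If $h\le 1/(10+\tfrac12\sqrt\kappa)$, then $G_\alpha$ is positive stable.
2. If $h\le1/(10+\sqrt{\kappa/2})$, then
$$\rho(\alpha)^2\le1-\Big(1-10h-\frac{\kappa h^2}2\Big)(1-3h)\frac{h^2}{\kappa^2}<1 .$$

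In particular, $\alpha=1/(\ell\sqrt\kappa)$ gives $\rho(\alpha)\le1-(\frac14-o(1))\kappa^{-3}$ as $\kappa\to\infty$.

The proof applies semi-definiteness to the looked-ahead image of an eigenvector. This isolates a single harmful term of order $h^3$. The next result shows that this term is attained, so that all three leading constants are optimal.

**Theorem 2.** There is a sequence of quadratic games with invertible $H\succeq0$ and $\kappa\to\infty$ along which the following hold.

1. For each $t>2$, eventually $G_\alpha$ has an eigenvalue with negative real part for all $\alpha\ge t/(\ell\sqrt\kappa)$.
2. For each $t>\sqrt2$, eventually $\rho(\alpha)>1$ for all $\alpha\ge t/(\ell\sqrt\kappa)$.
3. $\inf_{\alpha>0}\rho(\alpha)\ge1-(\frac14+o(1))\kappa^{-3}$.

With larger absolute constants, the same holds for two players with four parameters each.

The spectral bound transfers to the nonlinear algorithms without invertibility.

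**Theorem 3.** Let $\bar\theta$ be a regular SFP with $H(\bar\theta)\ne0$, and suppose $\rho(\alpha)<\rho'<1$. Then LookAhead and SOS with constant rate $\alpha$ converge locally at $\bar\theta$. For some $C$ and all $\theta_0$ near $\bar\theta$, the limit $\theta_\infty$ satisfies $\|\theta_k-\theta_\infty\|\le C(\rho')^k\|\theta_0-\bar\theta\|$.

By Theorem 2, choosing a safe constant rate requires knowing the conditioning of an equilibrium before finding it. Slow schedules need no such knowledge.

**Theorem 4.** Let $(\alpha_k)$ be a schedule tending to zero.

1. If it is slow, LookAhead and SOS converge locally at every regular SFP $\bar\theta$ of every game. For some $C,\mu>0$ and all $\theta_0$ near $\bar\theta$, we have $\|\theta_k-\theta_\infty\|\le Ce^{-\mu Q_k}\|\theta_0-\bar\theta\|$.
2. If it is not slow, there is an analytic two-player game whose only fixed point is stable, has invertible Hessian, and has the following property. For every $c\in(0,1]$, neither algorithm with rates $c\alpha_k$ converges to it from any point of some punctured neighbourhood.

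### 4.2 Avoiding strict saddles

**Proposition 5.** If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then every limit of LookAhead or SOS is a fixed point of the game.

**Theorem 6.** Fix a game and a schedule with $\beta_k\to0$ and $\sum_k\beta_k=\infty$. For almost every $(c,a)\in(0,\infty)\times(0,1)$ and every $b$, LookAhead and SOS with rates $c\beta_k$ avoid strict saddles globally. If the losses have bounded derivatives of orders one to three, this holds for every $a,b$ and all sufficiently small $c$.

The saddles may form an unbounded continuum. Neither the vanishing rates nor the exceptional values of $a$ can be dispensed with, even when $H$ is bounded.

**Proposition 7.** In Example 1, suppose $0<\inf_k\alpha_k\le\sup_k\alpha_k\le1/8$. Then LookAhead and SOS converge to a strict saddle from every initial point with $z\ne0$.

This is consistent with Theorem 6 of Letcher et al. (2019), where the rate is chosen after the saddle.

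**Proposition 8.** For every $a\in(0,1)$ there is a quadratic three-player game in which, for every $b$ and every $\alpha>0$, one step of SOS maps a non-empty open set into the set of strict saddles.

### 4.3 Universal schedules

Call a schedule $(\beta_k)$ *universal* if the following holds in every game, for almost every $(c,a)$ and every $b$: the algorithm with rates $c\beta_k$ converges locally at all regular SFPs and avoids strict saddles globally.

**Theorem 9.** For both LookAhead and SOS, a schedule is universal if and only if it is slow.

*Proof.* Sufficiency follows from Theorems 4(1) and 6. If $\beta_k\not\to0$, Proposition 7 gives a game in which all $c\le1/(8\beta_0)$ fail. If $\beta_k\to0$ but the schedule is not slow, Theorem 4(2) gives a game in which all $c\le1$ fail. ∎

## 5 Examples and Discussion

**Tandem:** The game $L^1=(x+y)^2-2x$, $L^2=(x+y)^2-2y$ motivated SOS, but its Hessian is singular, so the original convergence theorem does not cover it. Its SFPs are regular and $\rho(\alpha)=|1-4\alpha(1-2\alpha)|$. Theorem 3 therefore gives local convergence for all $\alpha<1/2$.

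**Schedules:** The schedule $(k+1)^{-\gamma}$ is universal exactly when $0<\gamma<1/2$. This excludes the common choices $1/k$ and $1/\sqrt k$. The schedule $1/\log(k+2)$ is universal and has the nearly linear local rate $\exp(-\Omega(k/\log^2k))$.

**Limitations:** We assume exact derivatives and a rate shared by all players. The constants in Theorem 1 are sharp as $\kappa\to\infty$ with the number of players unrestricted, and the additive term $10$ is not optimised. The neighbourhood in Theorem 4 depends on the game and the schedule. Trajectories may still cycle or escape to infinity, as the impossibility result of Letcher (2021) requires.

## 6 Conclusion

The worst-case safe learning rate of LookAhead and SOS is of order $1/(\ell\sqrt\kappa)$, and their worst-case iteration count is of order $\kappa^3$. No constant rate handles all stable fixed points, and small constant rates do not exclude all strict saddles. For generic hyperparameters, slow annealing achieves both goals in every game, and no other non-increasing schedule does.

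# Appendices

## A Sharp Learning Rates

**Proof of Theorem 1.** In both parts $h\le1/10$. Put $K=\alpha H$, $N=\alpha S$ and $D=\alpha H_d$. Then $0\preceq N\preceq hI$. The same bounds hold for $D$, since it is the block diagonal of $N$. If $Kx=0$ then $x^\top Nx=0$, so $Nx=0$ and $K^\top x=0$. Hence $\operatorname{range}K=(\ker K)^\perp$.

Let $\nu$ be an eigenvalue of $\alpha G_\alpha$, with unit eigenvector $y$ in the complexified range of $K$. Thus $K(I+D-K)y=\nu y$. Define
$$\delta=y^*Dy\in[0,h],\quad m=y^*Ky,\quad q=\frac{(I+D-K)y}{1+\delta},\quad\lambda=\frac\nu{1+\delta},\quad t=|\lambda| .$$
Then $Kq=\lambda y$, and the difference $e=y-q$ satisfies
$$e=\frac{Ky-(D-\delta I)y}{1+\delta},\qquad y^*e=\frac m{1+\delta},\qquad |y^*e|\le h .$$

*Size estimates.* We have $\|(D-\delta I)y\|^2=\|Dy\|^2-\delta^2\le h\delta-\delta^2\le h^2/4$. Using first $\|Ky\|\le h$ and then $Ky=\lambda y+Ke$, we obtain
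$$\|e\|\le\frac{3h}2,\qquad\|e\|\le\frac{t+h/2}{1-h}.\tag{3}$$
The projection of $q=y-e$ onto $(\ker K)^\perp$ has norm at least $1-3h/2$. Since $t=\|Kq\|$,
$$(1-\tfrac32h)\,h/\kappa\le t\le(1+\tfrac32h)\,h.\tag{4}$$

*The real part.* Let $\eta=q^*Nq\ge0$. From $\eta=\operatorname{Re}(\lambda q^*y)$ and $q^*y=1-\bar m/(1+\delta)$ we get
$$\operatorname{Re}\nu=(1+\delta)\eta+\operatorname{Re}(\bar\lambda m).$$
Since $K^\top q=2Nq-\lambda y$,
$$m=\lambda+e^*Ke+q^*Ke=\lambda+e^*Ke+2(Nq)^*e-\bar\lambda\,y^*e .$$
Moreover $\|Nq\|^2\le h\eta$, so $2t\|Nq\|\|e\|\le\eta+t^2h\|e\|^2$. Combining these gives
$$\operatorname{Re}\nu\ge t^2\big(1-h-h\|e\|^2\big)-th\|e\|^2 .$$
Apply the first bound of (3) inside the bracket and the second to the last term:
$$\frac{\operatorname{Re}\nu}{t^2}\ge1-h-\frac94h^3-\frac{h(t+h)}{(1-h)^2}-\frac{h^3}{4t(1-h)^2}.$$
By (4) and $h\le1/10$,
$$\frac94h^3+\frac{h(t+h)}{(1-h)^2}\le\frac h2,\qquad \frac{h^3}{4t(1-h)^2}\le\frac{\kappa h^2}{4(1-7h/2)} .$$
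Since $(1-3h/2)(1-7h/2)\ge1-5h$, it follows that
$$\operatorname{Re}\nu\ge\frac{1-5h-\kappa h^2/4}{1-7h/2}\,t^2 .$$
Also $(1-3h)h^2/\kappa^2\le t^2\le|\nu|^2\le(1+h)^2t^2\le t^2/(1-7h/2)$. Therefore, whenever the bracket below is positive,
$$\operatorname{Re}\nu\ge\big(1-5h-\kappa h^2/4\big)|\nu|^2>0.\tag{5}$$

In part 1, $10h+h\sqrt\kappa/2\le1$. Since $u^2<u$ on $(0,1)$, the bracket is positive. In part 2 the same reasoning gives $10h+\kappa h^2/2<1$, and (5) yields
$$|1-\nu|^2=1-2\operatorname{Re}\nu+|\nu|^2\le1-(1-10h-\kappa h^2/2)|\nu|^2 .$$
The lower bound on $|\nu|^2$ completes the proof. ∎

**Remark A.1.** The original proof of positive stability uses a compactness statement (Lemma D.9 of Letcher et al., 2019) which fails as stated, for instance for $g(\alpha,u)=(\alpha-u)^2$ with $u\in[0,1]$. The argument above does not use it, and so confirms their theorem independently.

**Proof of Theorem 2.** Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. For $n\ge2$ and $0<\epsilon\le1/(2n+1)$, let
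$$P=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad A=\begin{pmatrix}i&0\\0&-i\epsilon\end{pmatrix}.$$
As real maps, $P$ is an orthogonal projection and $A$ is antisymmetric. Player $j$ controls $\theta^j\in\mathbb R^4$ and has loss
$$L^j=\tfrac12\langle\theta^j,P\theta^j\rangle+\frac1{n-1}\sum_{k\ne j}\langle\theta^j,(A-P)\theta^k\rangle .$$

On the subspace $\{\theta^1=\dots=\theta^n\}$, the Hessian acts as $A$. On its orthogonal complement, it acts as copies of $B=(nP-A)/(n-1)$. Hence $H\succeq0$. We have $\|nP-A\|\le n+1$ and $|\det_{\mathbb C}(nP-A)|\ge n(1-\epsilon)/2$, so the least singular value of $B$ is at least $(1-\epsilon)/(2n)\ge\epsilon$. Thus $H$ is invertible, with
$$\sigma=\epsilon,\qquad1\le\ell\le\frac{n+1}{n-1}.\tag{6}$$

On the first subspace, $G_\alpha$ is the complex matrix $A(I+\alpha P-\alpha A)$. Its eigenvalues $g_1,g_2$ are eigenvalues of $G_\alpha$. With $w=(1+\alpha/2)(1-\epsilon)$, its trace and determinant are
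$$\tau_1+i\tau_2=\alpha(1+\epsilon^2)+iw,\qquad\Delta_1+i\Delta_2=\epsilon(1+\alpha+\alpha^2\epsilon)-i\alpha\epsilon w .$$
Expanding in real and imaginary parts shows that any two complex numbers with sum $\tau_1+i\tau_2$ and product $\Delta_1+i\Delta_2$ satisfy
$$\operatorname{Re}g_1\operatorname{Re}g_2\,|g_1+\bar g_2|^2=\tau_1^2\Delta_1+\tau_1\tau_2\Delta_2-\Delta_2^2 .$$
Substituting gives
$$\operatorname{Re}g_1\operatorname{Re}g_2\,|g_1+\bar g_2|^2=\alpha^2\epsilon\Big[\epsilon(1+\epsilon)^2(1+\alpha)-\frac{c_\epsilon\alpha^2}4\Big],\tag{7}$$
where $c_\epsilon=(1-\epsilon)(1-\epsilon^3)-4\epsilon(1+\epsilon^2)^2\to1$ as $\epsilon\to0$.

Fix $t>2$. Since $\alpha^2/(1+\alpha)$ is increasing, for small $\epsilon$ the right side of (7) is negative for all $\alpha\ge t\sqrt\epsilon$. Some $g_j$ then has negative real part, and $\rho(\alpha)>1$.

Now let $\alpha=t\sqrt\epsilon$ with $0<t\le3$. The following limits as $\epsilon\to0$ are uniform in $t$. The trace tends to $i$ and the determinant is $\epsilon(1+o(1))$. So one eigenvalue tends to $i$, the other has modulus $\epsilon(1+o(1))$, and $|g_1+\bar g_2|\to1$.

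By (7), the numbers $\operatorname{Re}g_j/\alpha$ have sum $1+\epsilon^2$ and product $\epsilon^2(1-t^2/4+o(1))$. The smaller of them is therefore $\epsilon^2(1-t^2/4+o(1))$. The corresponding eigenvalue $g$ has $|g|\ge\epsilon(1+o(1))$, so
$$\rho(\alpha)^2\ge1-2\alpha\operatorname{Re}g+\alpha^2|g|^2\ge1-\epsilon^3t^2\big(1-t^2/2+o(1)\big).$$
For small $\epsilon$ this exceeds $1$ whenever $t$ is at least a fixed number greater than $\sqrt2$. It is always at least $1-(\frac12+o(1))\epsilon^3$.

Take $\epsilon=1/(2n+1)$ and $n\to\infty$. By (6), $\ell\to1$ and $\kappa\epsilon\to1$, which gives all three claims. For $n=2$ and $\epsilon\to0$, both $\ell$ and $\kappa\epsilon$ lie in $[1,3]$, which gives the last assertion. ∎

## B Convergence Proofs

Fix a regular SFP $\bar\theta$. For $\theta$ near $\bar\theta$, let $\pi$ be a nearest point of $\Sigma$, and write $v=\xi(\theta)$, $e=\theta-\pi$ and $\theta^+=F_\alpha(\theta)$. Note that $\pi\to\bar\theta$ as $\theta\to\bar\theta$. Let $T_\pi$ denote $I-\alpha H(I-\alpha H_o)$ evaluated at $\pi$.

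**Lemma B.1.** Uniformly for $\theta$ near $\bar\theta$ and $\alpha$ in a bounded range,
$$\|e\|\le M\|v\|,\qquad v=H(\pi)e+O(\|v\|^2),$$
$$\theta^+-\theta=-\alpha v+O(\alpha^2\|v\|),\qquad\xi(\theta^+)=T_\pi v+O(\alpha\|v\|^2).$$

*Proof.* The first bound is regularity, and the second is Taylor's theorem for the $C^2$ map $\xi$. By (1) and (2),
$$\theta^+-\theta=-\alpha(I-\alpha H_o(\theta))v+O(\alpha^2\|v\|^2),$$
which gives the third. For the fourth, expand $\xi$ about $\theta$ and use $H(\theta)=H(\pi)+O(\|v\|)$. ∎

**Proof of Theorem 3.** Take $\rho''\in(\rho(\alpha),\rho')$. Choose a norm $|\cdot|$ on $\mathbb R^d$ such that $|T_{\bar\theta}w|\le\rho''|w|$ for all $w\in\operatorname{range}H(\bar\theta)$. As $\theta\to\bar\theta$, Lemma B.1 gives
$$v=H(\bar\theta)e+o(\|v\|),\qquad\xi(\theta^+)=T_{\bar\theta}v+o(\|v\|).$$
Hence $|\xi(\theta^+)|\le\rho'|\xi(\theta)|$ and $\|\theta^+-\theta\|\le C|\xi(\theta)|$ on a small closed ball about $\bar\theta$.

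While the iterates remain in this ball, their total path length is at most $C|\xi(\theta_0)|/(1-\rho')$. If $\theta_0$ is close enough to $\bar\theta$, they therefore never leave it, and they converge at the stated rate. The limit is a zero of $\xi$, so it lies in $\Sigma$ by regularity. ∎

For varying rates we need a Lyapunov function whose dependence on $\alpha$ is controlled. We use
$$V_\alpha(\theta)=\langle\xi,(I+\alpha H_d)\xi\rangle(\theta).$$
The weight $I+\alpha H_d$ comes from the similarity transformation of Letcher et al. (2019).

**Lemma B.2.** There are $r,\bar\alpha,\mu,C>0$ such that, for $\|\theta-\bar\theta\|\le r$ and $0<\alpha'\le\alpha\le\bar\alpha$,
$$\tfrac12\|v\|^2\le V_\alpha(\theta)\le2\|v\|^2,\qquad\|\theta^+-\theta\|\le2\alpha\|v\|,$$
$$V_{\alpha'}(\theta^+)\le\exp\big(-4\mu\alpha^2+C\alpha\|v\|+C(\alpha-\alpha')\big)V_\alpha(\theta).$$

*Proof.* The first line holds for small $r$ and $\bar\alpha$. In the rest of the proof, $H$, $H_d$ and $S$ are evaluated at $\pi$, so that $H\succeq0$.

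We first bound $\|Hv\|$ from below, using the identity behind the inequality of Kato (1971). For any $K\succeq0$,
$$\|K^2e\|^2-\|Ke\|^2+\|e\|^2=\|K^2e-Ke+e\|^2+2\langle K(Ke-e),Ke-e\rangle\ge0 .$$
Taking $K=2MH$ and applying Lemma B.1 gives $16M^4\|Hv\|^2\ge3M^2\|v\|^2-O(\|v\|^3)$. For small $r$, therefore,
$$\|Hv\|\ge\|v\|/(4M).\tag{8}$$

Put $W=I+\alpha H_d$ and $u=Wv$, so that $T_\pi v=v-\alpha Hu+\alpha^2H^2v$. Then
$$\langle T_\pi v,WT_\pi v\rangle=\langle v,Wv\rangle-2\alpha\langle u,Su\rangle+\alpha^2\big(2\langle u,H^2u\rangle+\|Hu\|^2\big)+O(\alpha^3\|v\|^2).$$
Since $H^\top=2S-H$, the coefficient of $\alpha^2$ is
$$4\langle Su,Hu\rangle-\|Hu\|^2\le8\|S\|\langle u,Su\rangle-\tfrac12\|Hu\|^2 .$$
For $\alpha\|S\|\le1/4$ we obtain
$$\langle T_\pi v,WT_\pi v\rangle\le\langle v,Wv\rangle-\tfrac12\alpha^2\|Hv\|^2+O(\alpha^3\|v\|^2).$$

Both $H_d(\theta)$ and $H_d(\theta^+)$ are within $O(\|v\|)$ of $H_d(\pi)$. By Lemma B.1 and (8),
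$$V_\alpha(\theta^+)\le V_\alpha(\theta)-\Big(\frac{\alpha^2}{32M^2}-O(\alpha^3)-O(\alpha\|v\|)\Big)\|v\|^2 .$$
For small $\bar\alpha$ this proves the case $\alpha'=\alpha$. The general case follows from $V_{\alpha'}\le(1+C(\alpha-\alpha'))V_\alpha$ near $\bar\theta$. ∎

**Proof of Theorem 4(1).** Choose $k_0$ with $\alpha_{k_0}\le\bar\alpha$. Slowness gives $e^{-\mu Q_k}\le k^{-2}$ eventually, so $\Gamma=\sum_k\alpha_ke^{-\mu Q_k}$ is finite. Write $v_k=\xi(\theta_k)$ and $s_k=\sum_{k_0\le j<k}\alpha_j\|v_j\|$.

Suppose that $\|\theta_{k_0}-\bar\theta\|\le r/2$ and $s_k\le r/4$. The step bound in Lemma B.2 keeps $\theta_{k_0},\dots,\theta_k$ within distance $r$ of $\bar\theta$. Multiply the Lyapunov inequalities for these steps. The differences $\alpha_j-\alpha_{j+1}$ telescope, and we obtain
$$\|v_k\|\le C_1e^{-2\mu Q_k}\|v_{k_0}\|,\tag{9}$$
with $C_1$ independent of $k$ and $\theta_{k_0}$.

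The same bound holds at all indices between $k_0$ and $k$, so $s_{k+1}\le C_1\Gamma\|v_{k_0}\|$. If $\|v_{k_0}\|\le r/(4C_1\Gamma)$, induction gives $s_k\le r/4$ and (9) for all $k\ge k_0$. Consequently
$$\sum_{j\ge k}\|\theta_{j+1}-\theta_j\|\le2C_1\Gamma e^{-\mu Q_k}\|v_{k_0}\| .$$
The iterates thus converge to a zero of $\xi$, which lies in $\Sigma$ by regularity.

Finally, by (1) and (2), each of the first $k_0$ updates satisfies $\|F_{\alpha_j}(\theta)-\bar\theta\|=O(\|\theta-\bar\theta\|)$ near $\bar\theta$. The conditions on $\theta_{k_0}$, and hence the stated estimate, therefore hold for $\theta_0$ close enough to $\bar\theta$. ∎

## C Non-convergence Proofs

**Proof of Proposition 5.** If $\theta_k\to\bar\theta$, then $(\theta_k-\theta_{k+1})/\alpha_k\to\xi(\bar\theta)$ by (1) and (2). If $\xi(\bar\theta)\neq0$, divergence of $\sum_k\alpha_k$ would force $\langle\theta_k,\xi(\bar\theta)\rangle\to-\infty$, a contradiction. ∎

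The next lemma is a uniform variant of Lemma D.7 of Letcher et al. (2019).

**Lemma C.1.** At any point where $\alpha\|H_o\|\le1/2$ and $\alpha\|\chi\|\le ab/2$, SOS has $p=p_2$.

*Proof.* We may assume $\langle\chi,\xi_0\rangle>0$. Since $\|\xi_0\|\ge\|\xi\|/2$, the quotient defining $p_1$ is at least $a\|\xi_0\|/(\alpha\|\chi\|)\ge\|\xi\|/b\ge p_2$. ∎

Call a map *non-singular* if preimages of null sets are null. A $C^1$ map on an open set is non-singular if its Jacobian is invertible almost everywhere. Indeed, up to a null set, its domain is covered by countably many open sets on which it is a diffeomorphism.

The Fubini argument below follows Muşat & Boumal (2025). For SOS we must vary $a$ as well as $\alpha$.

**Lemma C.2.** There is a null set $E\subset(0,\infty)\times(0,1)$ such that $F_\alpha$ is non-singular for both algorithms, for every $b$, whenever $(\alpha,a)\notin E$. If the losses have bounded derivatives of orders one to three, $F_\alpha$ is non-singular for every $a,b$ and all sufficiently small $\alpha$.

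*Proof.* At each point, $F_\alpha$ agrees with one of the $C^1$ maps
$$\Phi_0=\theta-\alpha\xi_0,\quad\Phi_1=\Phi_0+\alpha^2\chi,\quad\Phi_2=\Phi_0+\alpha^2\|\xi\|^2\chi,\quad\Phi_3=\Phi_0+a\alpha\frac{\|\xi_0\|^2}{\langle\chi,\xi_0\rangle}\chi ,$$
where $\Phi_3$ is defined on the open set $\{\langle\chi,\xi_0\rangle>0\}$. It suffices to show that these maps are non-singular. None of them depends on $b$.

Fix $\theta$. For $j\le2$, $\det\nabla\Phi_j(\theta)$ is a polynomial in $\alpha$ with constant term $1$, so it vanishes for only finitely many $\alpha$. For any other $\alpha$ at which $\Phi_3(\theta)$ is defined, $\det\nabla\Phi_3(\theta)$ is a polynomial in $a$ with constant term $\det\nabla\Phi_0(\theta)\ne0$. The Borel set of triples $(\theta,\alpha,a)$ at which some determinant vanishes is therefore null. By Fubini's theorem, its section in $\theta$ is null for almost every $(\alpha,a)$.

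Under the boundedness assumption, Lemma C.1 shows that $\Phi_3$ is not needed for small $\alpha$. The other three Jacobians equal $I+O(\alpha)$ uniformly on $\mathbb R^d$. ∎

The local step is a form of the centre-stable set theorem of Muşat & Boumal (2026). We include a direct proof by the classical cone argument.

**Lemma C.3.** Let $\bar\theta$ be a strict saddle and fix $a,b$. There are a closed ball $B$ centred at $\bar\theta$ and $\epsilon>0$ with the following property. For any rates $\alpha_k\in(0,\epsilon]$ with divergent sum, the set $Z$ of points whose trajectories stay in $B$ forever is null.

*Proof.* Let $A=-H(\bar\theta)$. Split $\mathbb R^d=E^u\oplus E^c$ into the generalised eigenspaces of $A$ for eigenvalues with positive and non-positive real part. Then $E^u\ne\{0\}$. For small $\mu>0$, rescaled real Jordan bases give inner products such that $\langle u,Au\rangle\ge4\mu|u|^2$ on $E^u$ and $\langle w,Aw\rangle\le\mu|w|^2$ on $E^c$. For small $\alpha$ it follows that
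$$|(I+\alpha A)u|\ge(1+4\mu\alpha)|u|,\qquad|(I+\alpha A)w|\le(1+2\mu\alpha)|w| .$$
Give $\mathbb R^d$ the norm $|u+w|=\max\{|u|,|w|\}$.

By Lemma C.1, for small $B$ and $\epsilon$ we have $F_\alpha=\theta-\alpha\xi+\alpha^2R$ on $B$ for all $\alpha\le\epsilon$. Here $R=H_o\xi$ for LookAhead and $R=H_o\xi+\|\xi\|^2\chi$ for SOS, and both are $C^1$. After shrinking $B$ and $\epsilon$, the map $F_\alpha-(I+\alpha A)$ is $\mu\alpha$-Lipschitz on $B$.

Suppose two points of $B$ differ by $u+w$ with $|w|\le|u|$. Their images then differ by $u^++w^+$, where
$$|u^+|\ge(1+3\mu\alpha)|u|\ge|w^+| .$$
Since $\prod_k(1+3\mu\alpha_k)=\infty$, two distinct points of $Z$ cannot differ by an element of $E^u$. So $Z$ meets each translate of $E^u$ at most once. It is also closed, because the updates are continuous on $B$. By Fubini's theorem it is null. ∎

**Proof of Theorem 6.** The pairs $(c,a)$ with $(c\beta_k,a)\in E$ for some $k$ form a null set. Outside this set, or for small $c$ in the bounded case, all updates are non-singular by Lemma C.2.

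The interiors of the balls from Lemma C.3 cover the strict saddles. Extract a countable subcover $(B_m)$, with thresholds $\epsilon_m$. For each $k$ with $\alpha_k\le\epsilon_m$, let $Z_{m,k}$ be the null set of points whose trajectories, started at time $k$, stay in $B_m$.

A trajectory converging to a strict saddle eventually stays in some $B_m$. Since $\alpha_k\to0$, its initial point lies in
$$\bigcup_{m,k}(F_{\alpha_{k-1}}\circ\dots\circ F_{\alpha_0})^{-1}(Z_{m,k}),$$
which is a countable union of null sets. ∎

**Remark C.4.** A compact set of strict saddles is covered by finitely many $B_m$. The same proof shows that it is avoided from almost every point of $\mathbb R^d$ at any *constant* rate $\alpha\le\min_m\epsilon_m$ with $(\alpha,a)\notin E$.

## D Counterexamples

Throughout, $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

**Lemma D.1.** If a schedule tends to zero but is not slow, then either $Q_k$ is bounded or $\sum_k\alpha_ke^{-\epsilon Q_k}=\infty$ for some $\epsilon>0$.

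*Proof.* Suppose that $Q_k\to\infty$ and that $\Gamma_\epsilon=\sum_k\alpha_ke^{-\epsilon Q_k}$ is finite for every $\epsilon>0$. By telescoping and monotonicity,
$$e^{-\epsilon Q_k}\le\epsilon\sum_{j\ge k}\alpha_j^2e^{-\epsilon Q_j}\le\epsilon\Gamma_\epsilon\alpha_k .$$
Hence $ke^{-2\epsilon Q_k}\le\sum_je^{-2\epsilon Q_j}\le\epsilon\Gamma_\epsilon^2$, and so $\liminf Q_k/\log k\ge1/(2\epsilon)$. As $\epsilon$ is arbitrary, the schedule is slow. ∎

**Proof of Theorem 4(2).** Take $\epsilon$ from Lemma D.1, or $\epsilon=1$ if $Q_k$ is bounded. Both alternatives persist, with the same $\epsilon$, when the schedule is multiplied by $c\le1$. We may therefore take $c=1$.

Let $\omega=\sqrt{\epsilon/2}$ and $r^2=x^2+y^2$, and consider
$$L^1=\omega xy-\tfrac12\big(r^2-\log(1+r^2)\big),\qquad L^2=-\omega xy-\tfrac12\big(r^2-\log(1+r^2)\big).$$
With $g=r^2/(1+r^2)$ we have $\xi=\omega J\theta-g\theta$. The only fixed point is the origin, where $H=\omega J$.

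Uniformly on $\mathbb R^2$ we have $H_o=\omega J+O(g)$ and $\chi=O(r)$. By (2), also $p=O(g)$. For bounded $\alpha$, therefore,
$$F_\alpha(\theta)=\big[(1+\alpha g-\alpha^2\omega^2)I-\alpha\omega J\big]\theta+O(\alpha^2gr).\tag{10}$$
Hence there is $k_0$, independent of the trajectory, such that for $k\ge k_0$,
$$r_{k+1}^2\ge(1+\alpha_kg_k-\alpha_k^2\omega^2)\,r_k^2\ge e^{-\epsilon\alpha_k^2}(1+\alpha_kg_k)\,r_k^2 .\tag{11}$$

The linear part of (10) at the origin is invertible for every $\alpha$. So $r_{k_0}>0$ for all $\theta_0$ in some punctured neighbourhood of the origin, and (11) keeps $r_k>0$ afterwards.

If $Q_k$ is bounded, (11) bounds $r_k$ away from zero. Otherwise, suppose $r_k\to0$ and put $w_k=e^{-\epsilon Q_k}/r_k^2>0$. For large $k$, (11) gives
$$w_{k+1}\le\frac{w_k}{1+\alpha_kg_k}\le w_k-\tfrac14\alpha_ke^{-\epsilon Q_k}.$$
The decrements have infinite sum, which contradicts $w_k>0$. ∎

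**Proof of Proposition 7.** Write $u=(x,y)$, $r=\|u\|$ and $\zeta=2z\phi'(z^2)$. Then
$$\xi_u=Ju-2\phi(z^2)\phi'(r^2)u,\qquad\xi_z=\zeta\phi(r^2),\qquad(H_o\xi)_z=\chi_z=-4\zeta\phi(z^2)\phi'(r^2)^2r^2 .$$
Since $\phi'(r^2)^2r^2\le\phi(r^2)$ and $\alpha_k\le1/8$, we have $z_{k+1}=(1-\gamma_k)z_k$ with
$$2\alpha_k\phi'(z_k^2)\phi(r_k^2)\le\gamma_k\le4\alpha_k\phi(r_k^2)\le\tfrac12 .\tag{12}$$
So $z_k$ converges monotonically, and its limit is non-zero exactly when $\sum_k\gamma_k<\infty$.

For $|z|\le1$, uniformly in $u$, we have $\xi_u=Ju+O(|z|r)$, while $(H_o\xi)_u$ and $\chi_u$ both equal $-u+O(|z|r)$. Hence
$$u^+=\big(1-(1+p)\alpha^2\big)u-\alpha Ju+O(\alpha|z|r),$$
and therefore $r^+\le\big(1-\alpha^2/4+O(\alpha|z|)\big)r$.

If $z_k\to0$, then $r_k$ eventually decays geometrically, because $\inf_k\alpha_k>0$. By (12) this gives $\sum_k\gamma_k<\infty$, a contradiction. Thus $z_k\to z_\infty\ne0$ and $\gamma_k\to0$. The lower bound in (12) now forces $r_k\to0$, so the trajectory converges to the strict saddle $(0,0,z_\infty)$. ∎

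**Proof of Proposition 8.** Let $e_\pm=\sqrt3\pm1$, so that $e_+e_-=e_+-e_-=2$. Three players control $x,y,z$, with losses
$$L^1=-\tfrac12e_+x^2-e_-xy-xz+\tfrac12e_-y^2,\qquad L^2=-\tfrac12e_-y^2-e_+xy-yz+\tfrac12e_+x^2,$$
$$L^3=(2+1/a)(x^2-y^2).$$
Put $s=e_+x+e_-y+z$. Then $\xi=-(s,s,0)$ and $H$ has the eigenvalue $-2\sqrt3$. Every point of the plane $s=0$ is thus a strict saddle.

Direct computation gives
$$\xi_0=-s\,(1+\alpha e_-,\,1+\alpha e_+,\,0),\qquad\chi=2(x-y)\,(1,\,-1,\,-2-1/a).$$
With $N=1+2\sqrt3\,\alpha+4\alpha^2$, it follows that
$$\|\xi_0\|^2=2Ns^2,\qquad\langle\chi,\xi_0\rangle=4\alpha s(x-y),\qquad s\circ F_\alpha=Ns-\frac{2\alpha^2(x-y)}a\,p .$$

The set $\{s>1,\ 2\alpha^2(x-y)>aNs\}$ is open and non-empty. On it, $p_2=1$ and
$$p=p_1=\frac{aNs}{2\alpha^2(x-y)} .$$
Hence $s\circ F_\alpha=0$ on this set, as required. ∎
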